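\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\nsgdm}{\textnormal{\textsc{LoRA-NSGDM}}}
\newcommand{\storm}{\textnormal{\textsc{LoRA-STORM}}}

\title{On the Complexity of Low-Rank Adaptation\\ for Logistic Regression}
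\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank adaptation (LoRA) trains a product of two thin matrices in place of a full weight update.
For smooth losses, LoRA-GD, LoRA-NSGDM and LoRA-STORM are known to reach an $\epsilon$-stationary point within $\Ocal(\epsilon^{-4})$, $\Ocal(\epsilon^{-8})$ and $\Ocal(\epsilon^{-6})$ iterations.
We show that none of these exponents can be lowered even for $m$-class logistic regression on a fixed finite dataset, from the standard random initialization, whenever the rank satisfies $2\le r\le m-2$.
We then determine the best exponent that any stochastic method can achieve for logistic regression with finitely many feature vectors, when its output must also have nearly optimal loss.
This exponent is $4-4/m$ for $r=1$, it is $4$ for $2\le r\le m-2$, and it is $2$ for $r\ge m-1$.
\end{abstract}

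\section{Introduction}
\label{sec:introduction}

Low-rank adaptation (LoRA) writes the update of a frozen weight matrix as a product $BA$ with $B\in\R^{m\times r}$ and $A\in\R^{r\times n}$~\citep{hu2022}.
If $f$ is the loss as a function of the update and $V=[B;A^\top]$, training amounts to
\begin{equation}
  \min_{V\in\R^{(m+n)\times r}}J(V),\qquad J(V):=f(BA).
\end{equation}
Both the curvature of $J$ and the variance of its stochastic gradients can grow like $\norm V^2$, so convergence rates depend on how fast the factors grow.
\citet{mu2026} gave the first rate for gradient descent (LoRA-GD) without assuming bounded factors.
\citet{wang2026} proved that $\norm{V_t}=\Ocal(t^{1/4})$ and deduced an iteration complexity of $\Ocal(\epsilon^{-4})$.
They also introduced \nsgdm{} and \storm{}, with stochastic oracle complexities $\Ocal(\epsilon^{-8})$ and $\Ocal(\epsilon^{-6})$.
Each exponent is twice its counterpart for smooth nonconvex optimization, because the analysis lets the factors reach norm $1/\epsilon$.

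The first experiment in both papers is multiclass logistic regression on a finite dataset, with $10$ classes, $512$ features and rank $4$.
\citet{mu2026} observe that the factors keep growing in this experiment.
Polynomial growth nevertheless looks far too pessimistic for such a loss.
Without the factorization, gradient descent on a finite logistic regression problem has weights of size $\Ocal(\log t)$ and a loss gap of $\tO(1/t)$~\citep{soudry2018,ji2018}.
If the same growth bound held for LoRA, the exponent of LoRA-GD would drop from $4$ to at most $2$.
This leads to our first question.

\begin{center}
  \setlength{\fboxsep}{8pt}
  \fbox{\parbox{0.86\linewidth}{\textit{Q1. Do the exponents $4$, $8$ and $6$ improve for logistic regression on a fixed finite dataset?}}}
\end{center}

A lower bound for three methods leaves room for a different one.
\citet{shou2026} recently showed that $\tO(\epsilon^{-4})$ examples suffice for population stationarity when each example can be reused and has a smooth loss.
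They obtain the parametric count $\tO(\epsilon^{-2})$ when the sublevel sets are bounded, which fails for the logistic loss.
They give no lower bound, and so we also ask the following.

\begin{center}
  \setlength{\fboxsep}{8pt}
  \fbox{\parbox{0.86\linewidth}{\textit{Q2. What is the best exponent that any stochastic method can achieve for LoRA logistic regression, and how does it depend on the rank?}}}
\end{center}

Our contributions settle both questions.
\begin{itemize}[leftmargin=*]
\item For $2\le r\le m-2$ and arbitrarily small $\theta>0$, we construct a finite dataset on which rank $r$ has the same optimal loss as full training.
Every nearly optimal $V$ nonetheless satisfies $\norm{\nabla J(V)}\ge c\norm V^{-1-\theta}$ (Section~\ref{sec:dataset}).

\item We show that the three methods enter this region with high probability from the standard initialization.
They then need $\Omega(\epsilon^{-4/(1+\theta)})$, $\Omega(\epsilon^{-8/(1+\theta)})$ and $\Omega(\epsilon^{-6/(1+\theta)})$ iterations.
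The factors of LoRA-GD reach norm $\Omega(t^{1/(4+\theta)})$ within $t$ steps, and its loss gap tends to zero no faster than $t^{-\theta/4}$ (Section~\ref{sec:methods}).

\item We determine the optimal exponent of the stochastic oracle complexity for every $m$ and $r$, over all methods whose output has nearly optimal loss.
It is not monotone in the rank: for ten classes it equals $3.6$ at rank $1$, $4$ at ranks $2$ to $8$, and $2$ at rank $9$ (Section~\ref{sec:optimal}).
\end{itemize}

Table~\ref{tab:results} lists the bounds.

\begin{table}[t]
  \centering
  \caption{Complexity of LoRA for $m$-class logistic regression with finitely many feature vectors. The constant $\varsigma>0$ is arbitrary, and the hard feature set depends on $\varsigma$ but not on $\epsilon$. The first three upper bounds are due to \citet{wang2026}. The last three rows refer to Definition~\ref{def:complexity}.}
  \label{tab:results}
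  \renewcommand{\arraystretch}{1.18}
  \begin{tabular}{@{}llccc@{}}
    \toprule
    Method & Rank & Upper bound & Lower bound & Reference\\
    \midrule
    LoRA-GD & $2\le r\le m-2$ & $\Ocal(\epsilon^{-4})$ & $\Omega(\epsilon^{-4+\varsigma})$ & Theorem~\ref{thm:methods}\\
    \nsgdm{} & $2\le r\le m-2$ & $\Ocal(\epsilon^{-8})$ & $\Omega(\epsilon^{-8+\varsigma})$ & Theorem~\ref{thm:methods}\\
    \storm{} & $2\le r\le m-2$ & $\Ocal(\epsilon^{-6})$ & $\Omega(\epsilon^{-6+\varsigma})$ & Theorem~\ref{thm:methods}\\
    \midrule
    Best possible & $r=1$ & $\tO(\epsilon^{-4+4/m})$ & $\Omega(\epsilon^{-4+4/m})$ & Theorem~\ref{thm:optimal}\\
    Best possible & $2\le r\le m-2$ & $o(\epsilon^{-4})$ & $\Omega(\epsilon^{-4+\varsigma})$ & Theorem~\ref{thm:optimal}\\
    Best possible & $r\ge m-1$ & $\tO(\epsilon^{-2})$ & $\Omega(\epsilon^{-2})$ & Theorem~\ref{thm:optimal}\\
    \bottomrule
  \end{tabular}
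\end{table}

\paragraph{Organization.}
Section~\ref{sec:preliminaries} fixes the model, the methods and the complexity measure.
Section~\ref{sec:dataset} builds the hard dataset, and Section~\ref{sec:methods} analyzes the three methods on it.
Section~\ref{sec:optimal} treats arbitrary methods, and Section~\ref{sec:conclusion} discusses the scope of the results.
Related work and all proofs are in the appendices.

\section{Preliminaries}
\label{sec:preliminaries}

We write $\norm\cdot$ for the Euclidean or Frobenius norm.
The classes are $\Ycal=\{0,\ldots,m-1\}$ with $m\ge2$.
The features lie in a finite set $\Zcal\subset\R^n$ whose elements have norm at most $\sqrt2$.
The base weights are zero.
For an example $\xi=(z,y)$ and a distribution $P$ on $\Zcal\times\Ycal$, let
\[
  F(X;\xi)=\log\sum_{y'\in\Ycal}\exp\bigl((Xz)_{y'}-(Xz)_y\bigr),
  \qquad f_P(X)=\E_{\xi\sim P}F(X;\xi),
  \qquad J_P(V)=f_P(BA).
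\]
We omit $P$ when it is clear and put $f_\star=\inf f$.
A distribution with rational probabilities is a finite dataset with repeated examples.
Each $F(\cdot;\xi)$ is nonnegative, convex and $1$-smooth, and $\norm{\nabla F}\le2$.
Hence every assumption of \citet{wang2026}, including mean-square smoothness, holds with $\sigma=2$ and any $\rho\ge1$.

The positive constants $c$ and $C$ may change from line to line.
They may depend on the dimensions and the data, and on $\rho$ and $V_0$ when we discuss a trajectory.
They never depend on $V$, $T$, $N$ or $\epsilon$.

We recall the three methods. LoRA-GD is
\[
  V_{t+1}=V_t-\eta_t\nabla J(V_t),\qquad
  \eta_t=1/\max\bigl\{1,\;4\sqrt2\,\rho\,(\norm{V_t}^2+\norm{\nabla f(B_tA_t)})\bigr\}.
\]
Let $G(V;\xi)$ be the gradient of $V\mapsto F(BA;\xi)$.
Given a horizon $T$, the stochastic methods set $\gamma=T^{\kappa-1}$ and $\alpha=T^{-4\kappa}$ and update $V_{t+1}=V_t-\gamma D_t/\norm{D_t}$, with no step if $D_t=0$.
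Their directions are
\begin{align*}
  \nsgdm{}\ (\kappa=\tfrac18):&\quad D_t=(1-\alpha)D_{t-1}+\alpha G(V_t;\xi_t),\\
  \storm{}\ (\kappa=\tfrac16):&\quad D_t=G(V_t;\xi_t)+(1-\alpha)\bigl(D_{t-1}-G(V_{t-1};\xi_t)\bigr),
\end{align*}
started from $D_{-1}=0$ and $D_0=G(V_0;\xi_0)$, respectively.
Both return $V_I$ for an independent index $I$ that is uniform on $\{0,\ldots,T-1\}$.

The point $V=0$ is stationary for every loss.
A complexity measure for arbitrary methods must therefore also constrain the loss, which we do with a fixed tolerance.

\begin{definition}
\label{def:complexity}
For $\tau>0$, let $N_{\Zcal,\tau}(\epsilon)$ be the least $N\ge1$ for which some, possibly randomized, function $\widehat V$ of $N$ independent examples satisfies
\[
  \E\norm{\nabla J_P(\widehat V)}\le\epsilon
  \quad\text{and}\quad
  \E J_P(\widehat V)\le\inf J_P+\tau
  \qquad\text{for every $P$ on $\Zcal\times\Ycal$.}
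\]
The \emph{optimal exponent} is
$p(m,r)=\sup_{n,\Zcal,\tau}\limsup_{\epsilon\to0}\log N_{\Zcal,\tau}(\epsilon)/\log(1/\epsilon)$.
\end{definition}

An example determines all stochastic gradients computed from it, and $\nabla F(0;\xi)$ determines the function $F(\cdot;\xi)$.
Thus $N_{\Zcal,\tau}$ is also the optimal number of calls to the oracle $\nabla F$.
Our lower bounds rest on the following property.

\begin{definition}
A distribution is \emph{$\theta$-slow} if there are $c,\tau>0$ such that $\norm V^{1+\theta}\norm{\nabla J(V)}\ge c$ whenever $J(V)\le\inf J+\tau$.
\end{definition}

The loss depends on $X=BA$ only through the matrix $\bar X\in\R^{(m-1)\times n}$ obtained by subtracting row $0$ from rows $1,\ldots,m-1$.
Let
\[
  \zeta(V):=\norm V\,\norm{\nabla J(V)}.
\]
The next lemma bounds $\zeta$ from below for all factorizations of $X$ at once, however unbalanced they are.
A dot denotes a directional derivative.

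\begin{lemma}
\label{lem:velocity}
For square matrices $\Gamma$ and $Q$, the derivative of $f$ as $\bar X$ moves in the direction $\Gamma\bar X+\bar XQ$ satisfies
$|\dot f|\le(\sqrt m\,\norm\Gamma+\norm Q)\,\zeta(V)$.
\end{lemma}

\section{A finite dataset that forces large factors}
\label{sec:dataset}

In this section, we fix $2\le r\le m-2$ and $n=r+K$ with $K\ge2$, and we set
\[
  \theta=\frac4{K-1}=\frac4{n-r-1}.
\]
Let $e_1,\ldots,e_r$ be the standard basis of $\R^r$, and let $u_1,\ldots,u_r,q_1,\ldots,q_K$ be that of $\R^n$.
Put $s=r+1$ and assign a vector to each class:
\[
  b_0^\star=0,\qquad b_y^\star=e_y\ \ (1\le y\le r),\qquad
  b_s^\star=e_1+e_2,\qquad b_y^\star=\tfrac12(e_1+e_2)\ \ (y>s).
\]
The classes $0,1,s,2$ are the corners of a square.
Let $i(k)=1$ for odd $k$ and $i(k)=2$ for even $k$.
The data consist of $K+1$ groups.
\begin{itemize}[leftmargin=*]
\item \emph{Anchors (group $0$).} The feature is $u_i$ for a uniform $i$. The label is $y$ with probability proportional to $4^{\inner{b_y^\star}{e_i}}$.
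\item \emph{Ties (group $1$).} The feature is $q_k$ for a uniform $k$. The label is uniform on the set $S_k=\{0,\ldots,r\}\setminus\{i(k)\}$.
\item \emph{Links (groups $2,\ldots,K$).} Link $k$ is the example $(z_k,s)$, where $z_1=-q_1$, $z_2=-q_2$, and $z_k=q_{k-1}-q_k$ for $k\ge3$. Group $2$ is uniform on links $1$ and $2$. Group $k\ge3$ is link $k$.
\end{itemize}
Group $j$ has probability $\omega_j>0$.
Any remaining probability goes to an example with $z=0$, whose loss is constant.

The mechanism is as follows.
A rank-$r$ model embeds classes and features in $\R^r$.
The anchors ask for the four corner classes to form an exact parallelogram.
The ties push the embedding of $q_k$ outward along the normal of one edge.
Link $k$ asks the model to distinguish the two ends of the opposite edge, which requires that edge to be tilted.
If the tilt is $d$, the embedding of $q_k$ must be about $1/d$ times as long as that of $q_{k-1}$.
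A loss gap of $d^2$ therefore costs a logit of size about $d^{-(K-1)}$.

Let $g_j\ge0$ be the mean Kullback--Leibler divergence, over group $j$, between the label distribution and the prediction.
Define
\[
  f_j=\sum_{l\le j}\omega_lg_l,
\]
and let $\zeta_j$ be the quantity $\zeta$ for the loss $f_j$.
Then $f-f_K$ is constant.
We say that $V$ \emph{fits level $j$} if $g_l(BA)\le\tau_0$ for all $l\le j$.
The threshold $\tau_0>0$ depends only on $m$, $r$ and $K$, and is chosen in Appendix~\ref{app:coordinates}.

The first lemma shows that the loss can always be reduced by flattening the tilt while stretching the features.

\begin{lemma}
\label{lem:gradient}
If $1\le j\le K$ and $V$ fits level $j$, then $f_j(BA)\le C\zeta_j(V)$.
\end{lemma}

The second lemma quantifies how much stretching is needed.

\begin{lemma}
\label{lem:norm}
If $V$ fits level $K$, then $g_0(BA)\ge c\norm V^{-\theta}$.
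Moreover, $\inf_Vf_K(BA)=0$.
\end{lemma}

Together they describe an entire sublevel set of $J$.

\begin{theorem}
\label{thm:landscape}
For any positive weights $\omega_j$, we have $\inf J=f_\star$ and $J>f_\star$ everywhere.
Let $\tau=\tau_0\min_j\omega_j$.
Every $V$ with $J(V)\le f_\star+\tau$ satisfies
\begin{equation}
  \norm V\,\norm{\nabla J(V)}\ge c\,(J(V)-f_\star)
  \quad\text{and}\quad
  J(V)-f_\star\ge c\norm V^{-\theta}.
  \label{eq:landscape}
\end{equation}
In particular, the distribution is $\theta$-slow.
\end{theorem}

\section{The three methods nearly attain their worst-case complexity}
\label{sec:methods}

In this section, we start from $B_0=0$ and a random $A_0$ whose law has a density.
This covers the Gaussian and Kaiming-uniform initializations at every scale.
Theorem~\ref{thm:landscape} applies only after the iterates reach low loss, so we first show that they do.

\subsection{Random initialization reaches the slow region}

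Once the earlier groups are fitted, the iterates cannot stall without fitting the next one.

\begin{lemma}
\label{lem:next}
Let $1\le j\le K$.
Along any sequence of points that fit level $j-1$ and satisfy $\zeta_j\to0$, we have $f_j\to0$.
\end{lemma}

We can therefore add the groups one at a time, each with a much smaller weight than the last.

\begin{proposition}
\label{prop:entrance}
Fix $\rho\ge1$, $\beta\in(0,1)$ and the law of $A_0$.
There are positive rational weights $\omega_0,\ldots,\omega_K$ such that, with probability at least $1-\beta$, the loss $J$ converges to $f_\star$ along both LoRA-GD and the gradient flow started at $V_0$.
\end{proposition}

\subsection{Lower bounds for LoRA-GD, LoRA-NSGDM and LoRA-STORM}

For large $T$, the stochastic methods follow the path of the gradient flow into the slow region and stay there for a constant fraction of the run.
The bounds of \citet{wang2026} on the size of the factors then become lower bounds on the gradient.

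\begin{theorem}
\label{thm:methods}
Let $2\le r\le m-2$, $n\ge r+2$ and $\theta=4/(n-r-1)$.
Consider the finite dataset of Proposition~\ref{prop:entrance}.
With probability at least $1-\beta$ over $A_0$, there is $c>0$ such that the following hold for all $T\ge1$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item LoRA-GD converges in loss to $f_\star$, and
\[
  \min_{t<T}\norm{\nabla J(V_t)}\ge cT^{-(1+\theta)/4},\qquad
  J(V_T)-f_\star\ge cT^{-\theta/4},\qquad
  \max_{t\le T}\norm{V_t}\ge cT^{1/(4+\theta)}.
\]
\item \nsgdm{} satisfies $\E\norm{\nabla J(V_I)}\ge cT^{-(1+\theta)/8}$.
\item \storm{} satisfies $\E\norm{\nabla J(V_I)}\ge cT^{-(1+\theta)/6}$.
\end{enumerate}
\end{theorem}

For $10$ classes, $512$ features and rank $4$, the resulting exponents of $1/\epsilon$ exceed $3.96$, $7.93$ and $5.95$.
On the same dataset, gradient descent on the full matrix has loss gap $\Ocal(\log^2T/T)$.
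This follows from the standard bound for smooth convex functions, with the comparison point given by Lemma~\ref{lem:compression}(a) below.

\section{The optimal oracle complexity at every rank}
\label{sec:optimal}

In this section, we allow arbitrary methods and compute $p(m,r)$.

\subsection{Slow distributions require many examples}

On a slow distribution, a small gradient requires large factors.
Large factors in turn make the gradient sensitive to changes in the label frequencies that are too small to detect.
Call a distribution \emph{noisy} if every standard basis vector of $\R^n$ occurs with at least two labels, and one of them occurs with all labels.
The distribution of Section~\ref{sec:dataset} is noisy.

\begin{proposition}
\label{prop:lower}
Let $P_0$ be a noisy distribution on $\Zcal\times\Ycal$, and let $\tau$ be sufficiently small.
If $J_{P_0}(0)>\inf J_{P_0}$, then $N_{\Zcal,\tau}(\epsilon)=\Omega(\epsilon^{-2})$.
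If $P_0$ is $\theta$-slow, then
\[
  N_{\Zcal,\tau}(\epsilon)=\Omega\bigl(\epsilon^{-(4+2\theta)/(1+\theta)}\bigr).
\]
\end{proposition}

The proof uses the loss requirement only for $P_0$, which the method may know.
The bound therefore persists if the method is given a nearly optimal starting point.

The square of Section~\ref{sec:dataset} needs two dimensions.
At rank one, we use a different chain, in which each link consumes a class.

\begin{proposition}
\label{prop:rank-one}
For $r=1$ and $m\ge3$, there is a noisy distribution on $m-1$ features that is $\frac2{m-2}$-slow.
\end{proposition}

\subsection{Weight decay attains the lower bounds}

The upper bounds come from replacing an arbitrary adapter by a small one that is almost as good on every example.
All constants in this subsection depend only on $\Zcal$, $m$ and $r$.

\begin{lemma}
\label{lem:compression}
For all sufficiently small $a>0$ and every $V$, there is $V'$ with $\norm{V'}\le R(a)$ and
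$F(B'A';\xi)\le F(BA;\xi)+a$ for all $\xi\in\Zcal\times\Ycal$.
We may take
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item $R(a)^2=C\log(1/a)$ if $r\ge m-1$;
\item $R(a)^2=Ca^{-(m-2)}\log^{m-1}(1/a)$ if $r=1$;
\item $R(a)^2=Ca^{-k}$ for any $r$, with some finite $k=k(\Zcal,m,r)\ge0$.
\end{enumerate}
\end{lemma}

This radius determines the weight decay and the sample size in Algorithm~\ref{alg:erm}.

\begin{algorithm}[H]
  \caption{Empirical risk minimization with weight decay}
  \label{alg:erm}
  \begin{algorithmic}[1]
    \Require tolerance $a$ and radius $R=R(a)\ge1$
    \State Draw $N=\lceil R^4/a^2\rceil$ examples and form their empirical distribution $\widehat P$
    \State \Return a global minimizer $\widehat V$ of $J_{\widehat P}(V)+\frac a{2R^2}\norm V^2$
  \end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{prop:upper}
For every $P$ on $\Zcal\times\Ycal$, Algorithm~\ref{alg:erm} satisfies
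$\E\norm{\nabla J_P(\widehat V)}\le Ca/R$ and $\E J_P(\widehat V)\le\inf J_P+Ca$.
\end{proposition}

The upper and lower exponents agree in each regime.

\begin{theorem}
\label{thm:optimal}
The optimal exponent is
\[
  p(m,r)=
  \begin{cases}
    4-4/m,& r=1,\\
    4,& 2\le r\le m-2,\\
    2,& r\ge m-1.
  \end{cases}
\]
In the first and third cases, $N_{\Zcal,\tau}(\epsilon)=\tO(\epsilon^{-p(m,r)})$ for all $\Zcal$ and $\tau$, and $N_{\Zcal,\tau}(\epsilon)=\Omega(\epsilon^{-p(m,r)})$ for some $\Zcal$ and $\tau$.
In the second case, every $\Zcal$ has an exponent strictly below $4$.
For each $n\ge r+2$, some $\Zcal\subset\R^n$ and $\tau$ have $N_{\Zcal,\tau}(\epsilon)=\Omega(\epsilon^{-4+8/(n-r+3)})$.
\end{theorem}

\section{Conclusion}
\label{sec:conclusion}

A rank constraint can turn the logarithmic weight growth of logistic regression into polynomial growth.
As a result, the exponents of LoRA-GD, \nsgdm{} and \storm{} are sharp already on finite datasets and from random initialization.
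Other stochastic methods can do better, down to the exponent $p(m,r)$ and no further.

The results have three limitations.
They are asymptotic and we do not track constants, so they make no prediction for a particular dataset such as CIFAR-10.
Theorem~\ref{thm:methods} concerns the prescribed parameters of the three methods, while Theorem~\ref{thm:optimal} covers all choices.
Finally, Algorithm~\ref{alg:erm} solves a nonconvex problem globally, and we bound only its oracle complexity.

\clearpage
\appendix

\section{Related Work}

\paragraph{Complexity of LoRA.}
The upper bounds closest to ours are those of \citet{mu2026}, \citet{wang2026} and \citet{shou2026}.
The last of these covers general smooth sample losses and uses multi-pass SGD.
Algorithm~\ref{alg:erm} is analyzed only for the logistic loss on finitely many features, where it lowers the exponent and also guarantees nearly optimal loss.
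\citet{arunan2026} gives a minimax lower bound for the excess risk of LoRA in trace regression, which is a different criterion from stationarity.

\paragraph{Solutions at infinity.}
\citet{soudry2018} and \citet{ji2018} establish logarithmic weight growth for unfactorized logistic regression.
Low-rank approximation with missing entries need not attain its infimum~\citep{gillis2011}.
The closest earlier example is due to \citet{razin2020}.
In their $2\times2$ completion problem, gradient flow can reduce the loss only by making an unobserved entry grow like the inverse square root of the loss.
Proposition~\ref{prop:rank-one} chains a softmax version of this effect.
Amplifying a ratio along a chain is a familiar source of small margins and ill-conditioned matrices~\citep{alon1997}.
In Section~\ref{sec:dataset}, the ratio is set by the model itself and diverges as the loss decreases, while the number of classes stays fixed.

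\paragraph{Lower bounds for stationarity.}
The hard instances of \citet{carmon2020} and \citet{arjevani2023} have a dimension that grows with $1/\epsilon$.
\citet{fazla2026} place such an instance far from the initialization to exploit noise that grows with distance.
Proposition~\ref{prop:lower} uses a similar tension between distance and noise, in fixed dimension and through Le~Cam's testing argument~\citep{tsybakov2009}.
The quantity $\zeta$ is the one in Cerami's compactness condition from critical point theory.

\section{Auxiliary Lemmas}

The first two lemmas restate known estimates.

\begin{lemma}[{\normalfont\citealp[Lemma~3.4]{mu2026}; \citealp[proof of Theorem~3.1]{wang2026}}]
\label{lem:gd}
For a $\rho$-smooth loss that is bounded below, LoRA-GD satisfies
\[
  J(V_{t+1})\le J(V_t)-\frac{\eta_t}4\norm{\nabla J(V_t)}^2,\qquad
  \norm{V_t}^2\le C\sqrt{t+1},\qquad
  \eta_t\ge\frac c{\sqrt{t+1}}.
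\]
\end{lemma}

\begin{lemma}[{\normalfont\citealp[Lemma~4.4 and the proofs of Lemmas~4.3, F.1 and Theorem~5.2]{wang2026}}]
\label{lem:stochastic}
Let $E_t=D_t-\nabla J(V_t)$.
For $t<T$, both stochastic methods satisfy $\norm{V_t}\le\norm{V_0}+T^\kappa$ and
\[
  \E\norm{E_t}\le C\bigl((1-\alpha)^t+T^{-\kappa}\bigr),\qquad
  J(V_{t+1})\le J(V_t)+2\gamma\norm{E_t}+CT^{2\kappa}\gamma^2.
\]
\end{lemma}

\begin{lemma}
\label{lem:cerami}
Along LoRA-GD and along the gradient flow $\dot V=-\nabla J(V)$, the loss is nonincreasing and $\liminf\zeta=0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:gd}, $\sum_t\zeta(V_t)^2/(t+1)\le C\sum_t\eta_t\norm{\nabla J(V_t)}^2<\infty$.
For the flow, $\int\norm{\nabla J}^2\,dt\le J(V_0)-f_\star$, so Cauchy--Schwarz gives $\norm{V(t)}^2\le C(1+t)$.
The flow thus exists for all time, and $\int\zeta^2/(1+t)\,dt<\infty$.
Both claims about $\zeta$ follow from the divergence of the harmonic sum and integral.
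\end{proof}

\section{Proof of Section~\ref{sec:preliminaries}}

\subsection{Proof of Lemma~\ref{lem:velocity}}

\begin{proof}
Write $\bar X=\Pi X$, where $\Pi=[-\mathbf 1,I_{m-1}]$ has operator norm $\sqrt m$.
The velocities $\dot B=[0;\Gamma\Pi B]$ and $\dot A=AQ$ move $\bar X$ in the stated direction.
They satisfy $\norm{\dot V}\le(\sqrt m\,\norm\Gamma+\norm Q)\norm V$, and $\dot f=\inner{\nabla J(V)}{\dot V}$.
\end{proof}

\section{Proof of Section~\ref{sec:dataset}}

\subsection{Coordinates and an auxiliary lemma}
\label{app:coordinates}

Let $H=[W,w_1,\ldots,w_K]$ consist of the first $r$ rows of $\bar X$, with $W\in\R^{r\times r}$.
Suppose $W$ is invertible.
Since $\bar X$ has rank at most $r$, its row $y$ equals $b_y^\top H$ for a unique $b_y\in\R^r$.
With $b_0=0$, we have $b_y=b_y^\star$ for $y\le r$.
Conversely, every choice of $H$ and $b_s,\ldots,b_{m-1}$ arises from some $V$.
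Define
\begin{gather*}
  \phi=(W,b_s,\ldots,b_{m-1}),\qquad
  \phi^\star=\bigl((\log4)I_r,b_s^\star,\ldots,b_{m-1}^\star\bigr),\qquad
  d=\norm{\phi-\phi^\star},\\
  \lambda=b_s-b_s^\star,\qquad
  w_k=-h_ke_{i(k)}+v_k\quad\text{with }v_k\perp e_{i(k)}.
\end{gather*}

\paragraph{Anchors.}
The function $g_0$ depends only on $\phi$, is smooth, and vanishes at $\phi^\star$.
The map from $\phi$ to the first $r$ columns of $\bar X$ is a local diffeomorphism at $\phi^\star$, and $g_0$ has a positive definite Hessian in those columns.
Hence, on some ball around $\phi^\star$, the function $g_0$ is convex in $\phi$ and
\begin{equation}
  g_0\ge c_0d^2,\qquad\norm{\nabla_\phi g_0}\le C_0d.
  \label{eq:anchor}
\end{equation}
Fix a positive $\delta\le\min\{1/100,c_0/(4C_0)\}$ that is smaller than the radius of this ball.
The entries of $\bar X$ are logarithms of ratios of predicted probabilities.
By Pinsker's inequality, we can therefore choose $\tau_0\le1/(8K)$ such that
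\begin{equation}
  \begin{aligned}
    g_0\le\tau_0&\implies W\text{ is invertible and }d\le\delta,\\
    g_1\le\tau_0&\implies\norm{v_k}\le\delta\text{ and }h_k\ge1/\delta\text{ for all }k.
  \end{aligned}
\end{equation}

\paragraph{Ties.}
For a given $k$, abbreviate $i=i(k)$ and $i'=3-i$.
Relative to class $0$, the logits at $q_k$ are $x_y=-b_{y,i}h_k+\inner{b_y}{v_k}$.
We have
\begin{equation}
  g_1=\frac1K\sum_{k=1}^K\bigl(\psi_k(v_k)+\Lambda_k\bigr),\qquad
  \Lambda_k=\log\biggl(1+\frac{\sum_{y\notin S_k}e^{x_y}}{\sum_{y\in S_k}e^{x_y}}\biggr).
  \label{eq:tie}
\end{equation}
Here $\psi_k\ge0$ is the divergence between the uniform law on $S_k$ and the softmax restricted to $S_k$.
It is convex, and $\psi_k(0)=0$.

\paragraph{Links.}
Put $(\bar h_k,\bar v_k)=(0,-v_k)$ for $k\le2$ and $(\bar h_k,\bar v_k)=(h_{k-1},v_{k-1}-v_k)$ for $k\ge3$.
Then $Hz_k=h_ke_i-\bar h_ke_{i'}+\bar v_k$.
At $z_k$, let $\mu_k$ be the logit of class $s$ minus that of class $i$.
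Let $\chi_{k,y}$ be the logit of class $i$ minus that of class $y$.
The loss $\ell_k$ of link $k$ is given by
\begin{align}
  \ell_k&=\log\Bigl(1+e^{-\mu_k}\Bigl(1+\sum_{y\ne i,s}e^{-\chi_{k,y}}\Bigr)\Bigr),\label{eq:link}\\
  \mu_k&=\lambda_ih_k-(1+\lambda_{i'})\bar h_k+\inner{e_{i'}+\lambda}{\bar v_k},\label{eq:mu}\\
  \chi_{k,y}&=(1-b_{y,i})h_k+b_{y,i'}\bar h_k+\inner{e_i-b_y}{\bar v_k}.\label{eq:chi}
\end{align}
Suppose $V$ fits level $j\ge2$ and $k\le j$.
Then $\ell_k\le2\tau_0<\log(1+e^{-1})$, so $\mu_k\ge1$.
The last term of \eqref{eq:mu} has absolute value at most $3\delta$, and hence
\begin{equation}
  \lambda_{i(k)}h_k\ge\tfrac12(1+\bar h_k).
  \label{eq:chain}
\end{equation}

We now differentiate along velocities $(\dot\phi,\dot v_k,\dot h_k)$ in these coordinates.

\begin{lemma}
\label{lem:calculus}
Let $V$ fit level $1$.
Consider a velocity with $\norm{\dot\phi}\le3\delta$ and $\dot v_k\in\{0,-v_k\}$ for all $k$.
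\begin{enumerate}[label=\textnormal{(\alph*)}]
\item Suppose that for each $k$ there is an index $l$ of the same parity with $0\le\dot h_k\le5^Kh_l$. Then $|\dot f_j|\le C\zeta_j(V)$ for every $j$.
\item Suppose that $\dot h_k\ge h_k$ for all $k$. Then $\dot\ell_k\le-(1-e^{-\ell_k})\dot\mu_k$ for all $k$, and $\dot g_1\le0$. If also $\dot v_k=-v_k$ for all $k$, then $\dot g_1\le-g_1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), we write
\[
  \dot w_k=\frac{\dot h_k}{h_l}\,w_l+\Bigl(\dot v_k-\frac{\dot h_k}{h_l}\,v_l\Bigr).
\]
The term in parentheses is bounded, as are $\dot W$ and $W^{-1}$.
Thus $\dot H=HQ$ with $\norm Q\le C$.
The change of $b_y$ adds $\dot b_y^\top H$ to the velocity of row $y$, which is a bounded combination of the first $r$ rows of $\bar X$.
The velocity of $\bar X$ is therefore $\Gamma\bar X+\bar XQ$ with $\norm\Gamma\le C$, and Lemma~\ref{lem:velocity} applies.

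For (b), consider \eqref{eq:chi} with $y\ne i,s$.
Since $1-b_{y,i}\ge\frac12-\delta$, the first term has derivative at least $(\frac12-4\delta)h_k\ge46$.
The second term has a nonnegative derivative, because $b_{y,i'}$ is a constant in $\{0,1\}$ for $y\le r$ and is at least $\frac12-\delta$ for $y>s$.
The third term has derivative at least $-5\delta$.
Hence $\dot\chi_{k,y}\ge0$, and \eqref{eq:link} gives the bound on $\dot\ell_k$.

In \eqref{eq:tie}, every $y\notin S_k$ has $b_{y,i}\ge\frac12-\delta$, so $\dot x_y\le-(\frac12-4\delta)h_k+3\delta\le-2$.
Every $y\in S_k$ has $|\dot x_y|\le\delta$.
Since $\Lambda_k\le K\tau_0\le1$, we obtain
\[
  \dot\Lambda_k\le-(1-e^{-\Lambda_k})\le-\Lambda_k/2.
\]
Finally, $\dot\psi_k=0$ if $\dot v_k=0$, and convexity gives $\dot\psi_k\le-\psi_k$ if $\dot v_k=-v_k$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gradient}}

\begin{proof}
Take
\[
  \dot\phi=\phi^\star-\phi,\qquad\dot v_k=-v_k,\qquad\dot h_k=5^kh_k.
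\]
Convexity in $\phi$ gives $\dot g_0\le-g_0$, and Lemma~\ref{lem:calculus}(b) gives $\dot g_1\le-g_1/2$.
For every link that appears in $f_j$, we differentiate \eqref{eq:mu} and use \eqref{eq:chain} together with $5^k-1\ge4\cdot5^{k-1}$:
\begin{align*}
  \dot\mu_k
  &=(5^k-1)\lambda_ih_k-\bigl(5^{k-1}(1+\lambda_{i'})-\lambda_{i'}\bigr)\bar h_k-\inner{e_{i'}+2\lambda}{\bar v_k}\\
  &\ge2\cdot5^{k-1}(1+\bar h_k)-2\cdot5^{k-1}\bar h_k-3\delta\ge1.
\end{align*}
Since $\ell_k\le1$, Lemma~\ref{lem:calculus}(b) yields $\dot\ell_k\le-\ell_k/2$.
Summing over the groups gives $\dot f_j\le-f_j/2$, and Lemma~\ref{lem:calculus}(a) completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:norm}}

\begin{proof}
Since $\lambda_1,\lambda_2\le d$, inequality \eqref{eq:chain} gives $h_2\ge1/(2d)$ and $h_k\ge h_{k-1}/(2d)$ for $k\ge3$.
Every entry of $\bar X$ has absolute value at most $\sqrt2\norm{BA}\le\norm V^2$.
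Therefore
\[
  \norm V^2\ge h_K\ge(2d)^{-(K-1)},
\]
and \eqref{eq:anchor} gives $g_0\ge c_0d^2\ge c\norm V^{-4/(K-1)}$.

For the infimum, let $\phi$ agree with $\phi^\star$ except that $\lambda=x(e_1+e_2)$.
Take $v_k=0$ and $h_k=x^{-2k}$, and let $x\downarrow0$.
Then $g_0\to0$ and $g_1\to0$.
Moreover, $\chi_{k,y}\ge0$ and $\mu_k\ge x^{1-2k}-(1+x)x^{2-2k}\to\infty$, so every $\ell_k$ tends to zero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:landscape}}

\begin{proof}
We have $f_K>0$ on all matrices, because the link losses are positive.
Lemma~\ref{lem:norm} then shows that $f-f_\star=f_K$ and $\inf J=f_\star$.
If $J(V)\le f_\star+\tau$, then $V$ fits level $K$.
Lemmas~\ref{lem:gradient} and~\ref{lem:norm} give \eqref{eq:landscape}.
\end{proof}

\section{Proof of Section~\ref{sec:methods}}

\subsection{Proof of Lemma~\ref{lem:next}}

\begin{proof}
It suffices to prove $g_j\to0$.
The points then eventually fit level $j$, and Lemma~\ref{lem:gradient} gives $f_j\to0$.

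\emph{Case $j=1$.}
Fix $L\ge1$.
Define $X'=XQ$ by keeping the anchor columns and replacing each $w_k$ by $-Le_{i(k)}$, written as a combination of the columns of $W$.
Then $\norm Q\le CL$, $g_0(X')=g_0(X)$ and $g_1(X')\le me^{-L/3}$.
Convexity of $f_1$ in $X$ and Lemma~\ref{lem:velocity} give
\[
  \omega_1\bigl(g_1(X)-g_1(X')\bigr)\le\inner{\nabla f_1(X)}{X(I-Q)}\le CL\zeta_1.
\]
Thus $\limsup g_1\le me^{-L/3}$ for every $L$.

\emph{Case $j=2$.}
Fix $x\in(0,\delta/2]$ and put $\eta=\delta d+x\le\delta$.
Let $\dot\phi$ equal $\phi^\star-\phi$, with $\eta(e_1+e_2)$ added to $\dot b_s$.
Take $\dot v_k=0$ and $\dot h_k=h_k$.
By \eqref{eq:anchor} and the choice of $\delta$,
\[
  \dot g_0\le-c_0d^2+2C_0d\eta\le-\tfrac12c_0d^2+2C_0dx\le Cx^2.
\]
For $k\le2$, differentiating \eqref{eq:mu} gives
\[
  \dot\mu_k=\eta h_k-\inner{\dot\lambda}{v_k}\ge\eta/\delta-(d+2\eta)\delta\ge\eta-\delta d=x.
\]
Both parts of Lemma~\ref{lem:calculus} apply, and they yield
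\[
  \frac{\omega_2x}2\sum_{k\le2}(1-e^{-\ell_k})\le Cx^2+C\zeta_2,
\]
with $C$ independent of $x$.
Letting first $\zeta_2\to0$ and then $x\to0$ shows that $\ell_1,\ell_2\to0$.

\emph{Case $j\ge3$.}
Take $\dot h_j=h_{j-2}$ and let all other velocities vanish.
The only terms of $f_j$ that change are $\Lambda_j$, which decreases, and $\ell_j$.
We have $\dot\chi_{j,y}\ge0$.
Since $i(j)=i(j-2)$, inequality \eqref{eq:chain} for link $j-2$ gives $\dot\mu_j=\lambda_{i(j)}h_{j-2}\ge\frac12$.
By \eqref{eq:link} and Lemma~\ref{lem:calculus}(a), we conclude that $\omega_j(1-e^{-\ell_j})\le C\zeta_j\to0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:entrance}}

\begin{proof}
Up to a constant, $f_j$ is the loss of the dataset in which all later groups are moved to $z=0$.
Lemmas~\ref{lem:gd} and~\ref{lem:cerami} therefore apply to it.
Let $\mathcal E_j$ be the event that $f_j\to0$ along both LoRA-GD and the gradient flow for the loss $f_j$.
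We choose rational weights $\omega_j\le1/(K+1)$ in turn so that $\Pr(\mathcal E_j)>1-\beta$.

For $j=0$, let $A^\circ$ and $G$ consist of the first $r$ columns of $A$ and $\nabla f_0(BA)$.
The other columns of $\nabla f_0$ vanish.
The flow conserves $A^\circ A^{\circ\top}-B^\top B$~\citep{du2018}.
A step of LoRA-GD changes this matrix by
\[
  \eta_t^2\bigl(B^\top GG^\top B-A^\circ G^\top GA^{\circ\top}\bigr)\succeq-\eta_t\norm{GA^{\circ\top}}^2I_r.
\]
By the descent inequality in Lemma~\ref{lem:gd}, both trajectories satisfy
\[
  A^\circ A^{\circ\top}\succeq\bigl(\sigma_{\min}(A_0^\circ)^2-4\omega_0g_0(0)\bigr)I_r.
\]
The matrix $A_0^\circ$ is almost surely invertible.
For small $\omega_0$, the right side is thus positive definite with probability greater than $1-\beta$.
On that event $\zeta_0\ge c\norm G$, so Lemma~\ref{lem:cerami} gives $G\to0$ along a sequence of times.
The columns of $G$ are fixed multiples of the differences between the predicted and the true label distributions at the anchors.
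Hence $f_0\to0$ along that sequence, and by monotonicity along the whole trajectory.

Now let $j\ge1$ and $\tau'=\tau_0\min_{l<j}\omega_l$.
On $\mathcal E_{j-1}$, each trajectory for $f_{j-1}$ reaches $f_{j-1}<\tau'$ at a finite time.
The state at a fixed time depends continuously on $\omega_j$, including at $\omega_j=0$.
So, for each $A_0$ in $\mathcal E_{j-1}$ and all sufficiently small $\omega_j$, both trajectories for $f_j$ reach $f_j<\tau'$.
By Fatou's lemma, some rational $\omega_j>0$ makes this happen with probability greater than $1-\beta$.
From then on the trajectories fit level $j-1$, since $f_j$ is nonincreasing.
Lemmas~\ref{lem:cerami} and~\ref{lem:next} give $f_j\to0$.
The case $j=K$ is the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:methods}}

\begin{proof}
Fix $A_0$ in the event of Proposition~\ref{prop:entrance}.
Let $\mathcal S=\{V:J(V)\le f_\star+\tau\}$, with $\tau$ from Theorem~\ref{thm:landscape}.
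Since $J>f_\star$ everywhere, neither LoRA-GD nor the flow ever visits a stationary point.
All left sides in the theorem are thus positive, and it suffices to consider large $T$.

For (a), there is $t_0$ such that $V_t\in\mathcal S$ for all $t\ge t_0$.
Substituting $\norm{V_t}\le C(t+1)^{1/4}$ into \eqref{eq:landscape} gives the first two bounds.
Let $\Delta_t=J(V_t)-f_\star$ and $R_T=\max_{t\le T}\norm{V_t}$.
On $\mathcal S$ we have $\norm V\ge c$ by \eqref{eq:landscape}, so $\eta_t\ge c/\norm{V_t}^2$.
Lemma~\ref{lem:gd} and \eqref{eq:landscape} give
\[
  \Delta_{t+1}\le\Delta_t-c\Delta_t^2/R_T^4\qquad(t_0\le t<T).
\]
Hence $1/\Delta_T\ge c(T-t_0)/R_T^4$.
Since also $\Delta_T\ge cR_T^{-\theta}$, we obtain $R_T^{4+\theta}\ge cT$.

For (b) and (c), note that $\gamma/\alpha\le T^{-1/6}$ and $\gamma T^{-\kappa}=1/T$.
Lemma~\ref{lem:stochastic} gives
\begin{equation}
  \gamma\sum_{t<t'}\E\norm{E_t}\le C\bigl(T^{-1/6}+t'/T\bigr)\qquad(t'\le T).
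  \label{eq:error}
\end{equation}
Follow the gradient flow until $J\le f_\star+\tau/4$, and parametrize this arc by length as $U$ on an interval $[0,L]$.
Then $U'=-\nabla J(U)/\norm{\nabla J(U)}$.
In a small closed neighborhood of the arc, $\norm{\nabla J}\ge c$ and the normalized gradient is Lipschitz.
While $V_t$ lies in this neighborhood, $D_t/\norm{D_t}$ differs from the normalized gradient by at most $2\norm{E_t}/c$.
The distance $r_t=\norm{V_t-U(t\gamma)}$ then satisfies
\[
  r_{t+1}\le(1+C\gamma)r_t+C\gamma(\norm{E_t}+\gamma)\qquad\text{for }t<t_0:=\lfloor L/\gamma\rfloor,
\]
and $r_0=0$.
Since $t_0=o(T)$, the sum $Y_T=\gamma\sum_{t<t_0}(\norm{E_t}+\gamma)$ tends to zero in probability by \eqref{eq:error}.
When $Y_T$ is small, induction on $t$ shows that the iterates stay in the neighborhood and that $r_t\le Ce^{CL}Y_T$ for $t\le t_0$.
Thus $J(V_{t_0})\le f_\star+\tau/2$ with probability tending to one.

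Let $c_1\in(0,1)$.
By Lemma~\ref{lem:stochastic}, inequality \eqref{eq:error} and $T^{1+2\kappa}\gamma^2\le T^{-1/3}$,
\[
  \E\max_{t_0\le t\le c_1T}\bigl(J(V_t)-J(V_{t_0})\bigr)\le Cc_1+o(1).
\]
Choose $c_1$ with $Cc_1\le\tau/8$.
For large $T$, Markov's inequality shows that with probability at least $\frac12$ we have $V_t\in\mathcal S$ for all $t_0\le t\le c_1T$.
Hence $\Pr(V_I\in\mathcal S)\ge c_1/4$.
On this event, \eqref{eq:landscape} gives
$\norm{\nabla J(V_I)}\ge c(\norm{V_0}+T^\kappa)^{-1-\theta}$, which proves both claims.
\end{proof}

\section{Proof of Section~\ref{sec:optimal}}

\subsection{Proof of Proposition~\ref{prop:lower}}

\begin{proof}
Enumerate as $l=1,\ldots,L$ the triples $(z,y,y')$ in which $z$ is a standard basis vector and $y\ne y'$ both occur with $z$ under $P_0$.
For small $\eta>0$, let $P_l$ be obtained from $P_0$ by moving mass $\eta$ from $(z,y')$ to $(z,y)$.
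Write $J_l=J_{P_l}$, and let $B_y$ denote row $y$ of $B$.
Then $J_l-J_0=\eta(B_{y'}-B_y)Az$, and so
\[
  \norm{\nabla J_l(V)-\nabla J_0(V)}^2=\eta^2\bigl(2\norm{Az}^2+\norm{B_{y'}-B_y}^2\bigr).
\]
Let $\widetilde V$ be obtained from $V$ by subtracting row $0$ from every row of $B$.
Since $P_0$ is noisy, summing over $l$ gives
\[
  M(V):=\max_{0\le l\le L}\norm{\nabla J_l(V)}\ge c\eta\norm{\widetilde V}.
\]
The softmax is invariant under shifts and the columns of $\nabla f$ sum to zero.
Hence $J_0$ and $\nabla J_0$ take the same values at $V$ and $\widetilde V$.

Let $\mathcal S=\{V:J_0(V)\le\inf J_0+2\tau\}$ with $\tau$ small.
If $J_0(0)>\inf J_0$, then $\norm{\widetilde V}\ge c$ on $\mathcal S$, so $M\ge c\eta$ there.
If $P_0$ is $\theta$-slow, then on $\mathcal S$ we have
\[
  M(V)\ge c\max\bigl\{\eta\norm{\widetilde V},\,\norm{\widetilde V}^{-1-\theta}\bigr\}\ge c\eta^{(1+\theta)/(2+\theta)}.
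\]
Denote the applicable lower bound by $c\eta^\nu$.

Let $\widehat V$ satisfy Definition~\ref{def:complexity} with $N$ examples.
Under $P_0$, Markov's inequality gives $\widehat V\in\mathcal S$ with probability at least $\frac12$.
So, for some $l$, the event $\norm{\nabla J_l(\widehat V)}\ge c\eta^\nu$ has probability at least $1/(2L+2)$ under $P_0$.
We have $\mathrm{KL}(P_l\,\|\,P_0)\le C\eta^2$.
By Pinsker's inequality, the laws of $N$ examples differ by at most $C\eta\sqrt N$ in total variation.
Take $\eta=c'/\sqrt N$ with a small constant $c'$.
The event then has probability at least $1/(4L+4)$ under $P_l$.
Therefore $\epsilon\ge cN^{-\nu/2}$, which is the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rank-one}}

\begin{proof}
Let $K=m-1$, and let the feature be uniform on the standard basis $q_1,\ldots,q_K$ of $\R^K$.
Given $q_j$, the label probabilities $\pi_{yj}$ are proportional to $1$ for $y<j$, to $\frac12$ for $y=j$, and to $0$ for $y>j$.
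The one exception is that, for $j\ge2$, the label $j-1$ has weight $1+\iota$.
Here $\iota>0$ is a small constant, and all other constants in this proof depend only on $m$.

Let $x_{yj}$, for $1\le y,j\le K$, be the entries of $\bar X$, which has rank at most one.
Let $p_{yj}$ be the predicted probabilities and $g=\sum_j\mathrm{KL}(\pi_{\cdot j}\,\|\,p_{\cdot j})$.
Then $f-g/K$ is constant.
Put $G_{yj}=p_{yj}-\pi_{yj}$, which equals $\partial g/\partial x_{yj}$ for $y\ge1$.
Taking $x_{yj}=-(\log2)x^{j-y}$ with $x\downarrow0$ shows that $\inf_Vg=\Ocal(\iota^2)$.

Consider any $V$ with $g\le\inf_Vg+\iota^2$.
Pinsker's inequality gives $G_{yj}=\Ocal(\iota)$.
Since $x_{yj}=\log(p_{yj}/p_{0j})$, it follows that
\[
  x_{jj}=-\log2+\Ocal(\iota),\qquad x_{yj}=\Ocal(\iota)\ \ (y<j),\qquad x_{yj}<0\ \ (y>j).
\]
The rank-one identity $x_{yj}x_{jy}=x_{yy}x_{jj}$ shows that all entries are negative, and that $x_{yj}\le-c/\iota$ for $y>j$.
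Since $G_{yj}=p_{yj}\le e^{x_{yj}}$ for such $y$, we get
\begin{equation}
  0\le G_{yj}(1+|x_{yj}|)=\Ocal(\iota^2)\qquad(y>j).
  \label{eq:below}
\end{equation}
The identity $x_{yj}x_{j-1,j-1}=x_{y,j-1}x_{j-1,j}$ gives
\begin{equation}
  |x_{yj}|\le C\iota\,|x_{j-1,j}|\qquad(1\le y<j-1).
  \label{eq:above}
\end{equation}

We have $\norm V^2\ge|x_{11}|\ge c$, so the required inequality holds if $\zeta(V)>\iota^2$.
Assume $\zeta(V)\le\iota^2$.
Applying Lemma~\ref{lem:velocity} to the scaling of column $j$ gives $\sum_{y\ge1}G_{yj}x_{yj}=\Ocal(\iota^2)$.
Every term with $y\ne j$ is $\Ocal(\iota^2)$, so $G_{jj}=\Ocal(\iota^2)$.
Since $\sum_{y\ge0}G_{yj}=0$, inequality \eqref{eq:below} then gives $\sum_{0\le y<j}G_{yj}=\Ocal(\iota^2)$.

Let $j\ge2$.
By \eqref{eq:above} and $x_{j-1,j}<0$, the probability $p_{j-1,j}$ is the smallest of $p_{0j},\ldots,p_{j-1,j}$.
In contrast, $\pi_{j-1,j}$ exceeds the mean of $\pi_{0j},\ldots,\pi_{j-1,j}$ by at least $c\iota$.
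For small $\iota$, we conclude that $G_{j-1,j}\le-c\iota$.

Now take the velocity $\dot x_{yj}=(y-j)x_{yj}$, which has the form required by Lemma~\ref{lem:velocity}.
The terms of $\dot g$ with $y>j$ are negative.
By \eqref{eq:above},
\[
  \dot g\le\sum_{j=2}^K(-c\iota+C\iota^2)|x_{j-1,j}|.
\]
For small $\iota$, this yields $\zeta(V)\ge c\iota\max_j|x_{j-1,j}|$.
Finally, rank one implies
\[
  |x_{K1}|\prod_{j=2}^K|x_{j-1,j}|=\prod_{j=1}^K|x_{jj}|\ge c.
\]
As $|x_{K1}|\le\norm V^2$, we obtain $\zeta(V)\ge c\iota\norm V^{-2/(m-2)}$.
The distribution is noisy, because $q_j$ occurs with the labels $0,\ldots,j$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:compression}}

\begin{proof}
Let $\mathcal D$ be the finite family of linear functionals $D(X)=(Xz)_{y'}-(Xz)_y$.
Given $X=BA$, we find $X'$ of rank at most $r$ such that
\begin{equation}
  D(X')\le\max\{D(X),\log a\}+a\qquad\text{for all }D\in\mathcal D.
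  \label{eq:dominate}
\end{equation}
Since $F\ge0$, this implies $F(X';\xi)\le F(X;\xi)+(m+1)a$.
The singular value decomposition provides factors of $X'$ with $\norm{V'}^2\le2\sqrt r\,\norm{X'}$.
After rescaling $a$, it therefore suffices to bound $\norm{X'}$.

We use the following fact.
The signs of finitely many linear functionals divide a finite-dimensional space into finitely many closed polyhedral cones, each of which is finitely generated.
So every vector is a positive combination of vectors from a fixed finite set, on which no functional takes both signs.
Let $L=C\log(1/a)$ with $C$ large.

For (a), apply the fact to $\mathcal D$ to write $X=\sum_l\beta_lX_l$, and put $X'=\sum_l\min\{\beta_l,L\}X_l$.
If $D(X)\ge0$, then $D(X')\le D(X)$.
If $D(X)<0$, then either $D(X')=D(X)$ or $D(X')\le-cL\le\log a$.
Subtracting row $0$ from all rows of $X'$ changes no value $D(X')$.
It leaves a matrix of rank at most $m-1$ and norm at most $CL$.

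For (b), let $X=bw^\top$.
After shifting $b$ by a constant, we can write $b=\sum_j\alpha_j\mathbf 1_{U_j}$ with at most $m-1$ nested sets $U_j\subset\Ycal$ and $\alpha_j>0$.
Apply the fact to the functionals $\inner\cdot z$ to write $w=\sum_l\beta_lw_l$.
If either sum is empty, we take $X'=0$.
Otherwise every $D\in\mathcal D$ has the form
\[
  D(X)=\pm\sum_{j,l}c_{jl}\,\alpha_j\beta_l,\qquad c_{jl}\in\{0\}\cup[c,C].
\]
The same formula holds if we change the coefficients $\alpha_j$ and $\beta_l$.
Put $a'=c'a$ for a small constant $c'$, and define
\[
  \mathcal I=\bigcup_j\bigl[\log(a'/\alpha_j),\,\log(L/\alpha_j)\bigr],\qquad
  \varphi(x)=\bigl|\mathcal I\cap(-\infty,x]\bigr|,
\]
where $|\cdot|$ is length.
Let $X'$ be the rank-one matrix with coefficients $\alpha_j'=e^{-\varphi(-\log\alpha_j)}$ and $\beta_l'=e^{\varphi(\log\beta_l)}$.
The function $\varphi$ is nondecreasing and $1$-Lipschitz, and it has slope one on $\mathcal I$.
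Hence
\begin{align*}
  \alpha_j\beta_l\le L&\implies\alpha_j\beta_l\le\alpha_j'\beta_l'\le\max\{\alpha_j\beta_l,a'\},\\
  \alpha_j\beta_l>L&\implies L\le\alpha_j'\beta_l'\le\alpha_j\beta_l.
\end{align*}
A functional with the plus sign satisfies $D(X')\le D(X)+Ca'\le D(X)+a$.
One with the minus sign satisfies $D(X')\le D(X)$ or $D(X')\le-cL\le\log a$.
This proves \eqref{eq:dominate}.
Moreover, $\varphi\le(m-1)\log(L/a')$ and $\varphi(-\log\alpha_j)\ge\log(1/a')$.
All products $\alpha_j'\beta_l'$ are thus at most $L^{m-1}(a')^{-(m-2)}$, which bounds $\norm{X'}$.

For (c), put $D_a(X)=\max\{D(X),-1/a\}$.
Consider the vectors $\bigl(\lfloor(D_a(X)+1/a)/a\rfloor\bigr)_{D\in\mathcal D}$ as $X$ ranges over the matrices of rank at most $r$.
They have nonnegative integer entries, so by Dickson's lemma they have finitely many minimal elements in the coordinatewise order.
Choose one matrix for each minimal element.
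This shows that, for some finite $\varrho$, every $X$ of rank at most $r$ admits an $X'$ of rank at most $r$ with
\[
  \norm{X'}\le\varrho\quad\text{and}\quad D(X')\le D_a(X)+a\ \text{ for all }D\in\mathcal D.
\]
By the Tarski--Seidenberg theorem, the infimum of such $\varrho$ is a semialgebraic function of $a$.
A semialgebraic function of one variable grows at most polynomially~\citep[Section~2.6]{bochnak1998}.
We can thus take $\varrho=a^{-k}$ for some $k$ and all small $a$.
Since $-1/a\le\log a$, inequality \eqref{eq:dominate} follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}

\begin{proof}
Let $e=\norm{\widehat P-P}_1$, so that $\E e\le\sqrt{m|\Zcal|/N}\le Ca/R^2$.
Compare $\widehat V$ with the point that Lemma~\ref{lem:compression} assigns to it.
Optimality gives $\frac a{2R^2}\norm{\widehat V}^2\le a+\frac a2$, and hence $\norm{\widehat V}^2\le3R^2$.
We also have $\nabla J_{\widehat P}(\widehat V)=-(a/R^2)\widehat V$ and $\norm{\nabla F}\le2$.
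Therefore
\[
  \norm{\nabla J_P(\widehat V)}\le(a/R^2+2e)\sqrt3\,R,
\]
and taking expectations proves the first claim.

Since $0\le F(BA;\xi)\le\log m+\norm V^2$, we have $J_P(\widehat V)\le J_{\widehat P}(\widehat V)+CR^2e$.
For any fixed $V$, optimality and Lemma~\ref{lem:compression} give $J_{\widehat P}(\widehat V)\le J_{\widehat P}(V)+\frac32a$.
Taking expectations and then the infimum over $V$ proves the second claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:optimal}}

\begin{proof}
In Lemma~\ref{lem:compression}, $R(a)^2$ equals $a^{-k}$ up to a constant and a nonnegative power of $\log(1/a)$.
We have $k=0$ for $r\ge m-1$, $k=m-2$ for $r=1$, and some finite $k$ in general.
Take $a=c\,\epsilon^{2/(k+2)}$ with $c$ small.
For small $\epsilon$, Proposition~\ref{prop:upper} shows that both requirements of Definition~\ref{def:complexity} hold, with
\[
  N=\tO(a^{-2k-2})=\tO\bigl(\epsilon^{-4+4/(k+2)}\bigr).
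\]
This proves all the upper bounds.

The lower bounds follow from Proposition~\ref{prop:lower}.
For $r\ge m-1$, let the feature be uniform on the standard basis of $\R^r$.
Draw the label independently from a nonuniform law with full support.
This distribution is noisy and has $J(0)>\inf J$, which gives the exponent $2$.
This also covers $r=1$ and $m=2$.
For $r=1$ and $m\ge3$, Proposition~\ref{prop:rank-one} gives $\theta=2/(m-2)$, so that $(4+2\theta)/(1+\theta)=4-4/m$.
For $2\le r\le m-2$, Theorem~\ref{thm:landscape} gives $\theta=4/(n-r-1)$, so that $(4+2\theta)/(1+\theta)=4-8/(n-r+3)$.
Letting $n\to\infty$ yields $p(m,r)=4$.
\end{proof}

\end{document}
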